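# Piecewise Constant Eigenvectors under Row-Wise Independence and an Eigengap: A Sharp Degree Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neville, Adler and Jensen asserted that the random-walk matrix of a clustered graph has an asymptotically piecewise constant eigenvector when the similarities within each row are conditionally independent. We show that this needs further conditions, and we determine what then holds under arbitrary dependence between rows.

Consider $n$ nodes in a fixed number of clusters of linear size, with similarities in $[0,1]$ and expected degrees of order $d\to\infty$. Suppose each node's conditional transition probabilities to the clusters are within $O(d^{-1/2})$ of those given by a fixed matrix with eigenvalues of modulus at least $\lambda$. Suppose also that the walk's remaining eigenvalues have modulus at most $\rho<\lambda<1$. We identify an explicit exponent $p=p(\lambda,\rho)>2$. Pairwise independence within rows gives convergence in $L^s$ for every $s<p$. For even $k\ge p+2$, $k$-wise independence within rows gives uniform convergence and exact recovery once $d\gg n^{2/(p+2)}$. The exponents $p$ and $2/(p+2)$ are optimal, even when every row is distributed exactly as in a stochastic block model.

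**Keywords:** Spectral Clustering, Dependent Links, Eigenvector Perturbation

## 1. INTRODUCTION

The normalized cut algorithm [16] splits a graph by thresholding an eigenvector of its random-walk matrix $\mathbf P$. Neville, Adler and Jensen [15] applied it to similarities that combine links and attributes. Their theorem concerns two clusters with a nonsingular matrix of expected transition probabilities. It states that an eigenvector of $\mathbf P$ converges to a piecewise constant vector, provided any two similarities at a node are independent given that node's state. They gave no rate and left finite-sample bounds open.

This hypothesis constrains one row at a time, which suits relational data, where links can depend on each other in unknown ways. Later entrywise theory reaches logarithmic degree [1, 5, 17], but it uses independence across rows. General deterministic bounds [2, 3] need no independence, but on unweighted graphs of degree $d$ they give uniform convergence only for $d\gg\sqrt n$.

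We find the degree that row-wise independence requires. The statement in [15] is false as it stands, so we add a balance condition and an eigengap, and show that neither can be dropped. Under these conditions, and with independence of a sufficiently high fixed order within rows, the worst-case threshold for uniform convergence is $n^{2/(p+2)}$. This is polynomially smaller than $\sqrt n$ for every fixed eigengap. When each row has independent entries and the remaining eigenvalues are at most $d^{-1/2+o(1)}$, the threshold becomes
$$\log d\sim\sqrt{2\log(1/\lambda)\log n}.$$

The upper bounds follow from a deterministic finite-sample inequality. The lower bounds come from rewiring a block model without changing the distribution of any row.

## 2. SPECTRAL CLUSTERING

Let $A_1,\dots,A_K$ partition $n$ nodes, and let $\mathbf W$ be a symmetric similarity matrix with entries in $[0,1]$. Put
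$$D_i=\sum_jW_{ij},\qquad P_{ij}=W_{ij}/D_i,\qquad \pi_i=D_i\Big/\sum_jD_j.$$
Nodes with $D_i=0$ are discarded. Inner products and norms $\|\cdot\|_s$ are taken in $L^s(\pi)$, so a typical entry of a delocalized unit vector has order one. We also use the weak norm
$$[v]_p=\sup_{t>0}\;t\,\pi(|v|\ge t)^{1/p}.$$

The operator $\mathbf P$ is self-adjoint on $L^2(\pi)$. Order its eigenvalues as $1=\mu_1\ge|\mu_2|\ge\cdots$, with orthonormal eigenvectors $u_1=\mathbf 1,u_2,\dots$. When $\mu_2>0$, the normalized cut algorithm thresholds $u_2$.

Let $\Pi$ replace a vector by its $\pi$-average on each cluster. The error we study is $u-\Pi u$. Write $\mathbf P^\perp=(I-\Pi)\mathbf P(I-\Pi)$. For a $K\times K$ stochastic matrix $\mathbf R$, define
$$r_i=\sum_b\Big|\sum_{j\in A_b}P_{ij}-R_{ab}\Big|\quad(i\in A_a),\qquad M=\max_{i,j}\frac{P_{ij}}{\pi_j}.$$
The case $r=0$ is the block-stochastic case, in which Meila and Shi [14] obtain exactly piecewise constant eigenvectors.

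## 3. ALGORITHM ANALYSIS

Fix $K\ge2$ and $c_0>0$, and assume $|A_a|\ge c_0n$ for every $a$. Each node has a state $X_i$, such as its attribute vector. Let
$$m_{ib}=\mathbb E\Big[\sum_{j\in A_b}W_{ij}\,\Big|\,X_i\Big],\qquad m_i=\sum_bm_{ib}.$$
Let $d=d_n\le n$ tend to infinity and let $\eta=\eta_n$ tend to zero. We use three conditions.

- **(H1) Row-wise independence.** For each $i$, the entries of row $i$ are $k$-wise independent given $X_i$.
- **(H2) Balance.** There is a fixed stochastic matrix $\mathbf R$, all of whose eigenvalues have modulus at least $\lambda$, such that almost surely
$$c_0d\le m_i\le d/c_0,\qquad\sum_b|m_{ib}/m_i-R_{ab}|\le\eta\quad(i\in A_a).$$
- **(H3) Eigengap.** $|\mu_{K+1}|\le\rho$ with high probability, meaning probability tending to one.

The independence assumption of [15] is (H1) with $k=2$. For two clusters, the second eigenvalue of $\mathbf R$ is $R_{11}R_{22}-R_{12}R_{21}$, the counterpart of the quantity that [15] requires to be nonzero. The inequality in (H3) can be checked on the data.

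For $0<\rho<\lambda<1$, define $p=p(\lambda,\rho)\in(2,\infty)$ by
$$\frac2p=1-\frac{\operatorname{arccosh}(\lambda/\rho)}{\operatorname{arccosh}(1/\rho)}.\tag{1}$$

**Theorem 1.** *Fix $\lambda\in(0,1)$ and assume (H1)–(H3). In parts (a) and (b), $\rho\in(0,\lambda)$ is also fixed. For every $l\le K$:*

*(a) If $k=2$, then $\|u_l-\Pi u_l\|_s\to0$ in probability for every $1\le s<p$.*

*(b) If $k\ge p+2$ is a fixed even integer and*
$$\delta_n:=(\eta+d^{-1/2})(n/d)^{1/p}+n^{1/k}d^{-1/2}\to0,$$
*then $\|u_l-\Pi u_l\|_\infty=O_{\mathbb P}(\delta_n)$. When $\eta=O(d^{-1/2})$, the condition $\delta_n\to0$ is equivalent to $d\gg n^{2/(p+2)}$.*

*(c) Suppose the entries of each row are mutually independent given its state, $\eta=O(d^{-1/2})$, and $\rho=d^{-1/2+o(1)}$. If $\log d\ge(1+\epsilon)\sqrt{2\log(1/\lambda)\log n}$ for a fixed $\epsilon>0$, then $\|u_l-\Pi u_l\|_\infty\to0$ in probability.*

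*In (b) and (c), with high probability, two nodes share a cluster exactly when their images under $i\mapsto(u_1(i),\dots,u_K(i))$ are within distance $1/2$. For $K=2$, the signs of $u_2$ also recover the partition.*

For example, $\lambda=10/17$ and $\rho=8/17$ give $p=4$. With $\eta=O(d^{-1/2})$, six-wise independence within rows and $d\gg n^{1/3}$ then suffice.

The proof is in Appendix A. Independence is used only to control row sums, and the rest follows from an inequality valid for any single graph.

**Theorem 2.** *Let $0<\gamma<1/2$. Suppose $\pi(A_a)\ge\gamma$ for all $a$, $\lambda\in[\gamma,1-\gamma]$, $0<\rho<\lambda$, $\|\mathbf P^\perp\|\le\rho$, and $p=p(\lambda,\rho)\ge2+\gamma$. There is $C=C(\gamma)$ such that every unit eigenvector $u$ with eigenvalue of modulus at least $\lambda$ satisfies*
$$[u-\Pi u]_p\le p^C\|r\|_{p+2},\qquad\|u-\Pi u\|_\infty\le C\|r\|_\infty+p^CM^{1/p}\|r\|_{p+2}.$$

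The idea is as follows, with details in Appendix B. The error at a node is roughly $1/\lambda$ times the average error of its neighbors. Small errors can therefore grow as they pass into smaller and smaller sets of nodes. The eigengap forces those sets to shrink quickly. Equation (1) balances the two rates: an error amplified by a factor $t$ occupies a set of measure $O(t^{-p})$. Growth stops at sets of measure $1/M$, which is about $d/n$.

## 4. SYNTHETIC DATA MODELS

We now give models that mark the limits of Theorem 1. Each has two clusters of size $n/2$, with labels $z_i=\pm1$.

### 4.1 Worst-Case Performance

In the stochastic block model, distinct nodes $i,j$ are linked independently with probability $d(1+\lambda z_iz_j)/n$. Any graph whose rows have the same distributions as in this model satisfies (H1) for every $k$, and (H2) with $\eta=O(1/n)$.

**Theorem 3.** *Fix $0<\rho_0<\lambda<1$. There are $B,c>0$ with the following property. Suppose $\rho=\rho_n\in(0,\rho_0]$, $\rho^2d\ge(\log n)^B$ and $d=o(\rho^2n)$. Put $p=p(\lambda,\rho)$ and $\delta=d^{-1/2}(n/d)^{1/p}$. Then there is a random simple graph, each of whose rows has exactly its block model distribution, such that with high probability:*

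*(a) $\mu_2=\lambda+o(1)$ and $|\mu_3|\le\rho$;*

*(b) $\|u_2-f\|_s\ge c\,\delta\,(d/n)^{1/s}$ for every piecewise constant $f$ and every $s\in[1,\infty]$;*

*(c) if $\delta\to\infty$, no threshold on $u_2$ separates the clusters.*

Appendix C gives the construction. It matches each part of Theorem 1.

- For fixed $\rho$ and $d=\rho^{-2}(\log n)^B$, the $L^s$ error diverges for every $s>p$.
- For fixed $\rho$, uniform convergence fails when $\rho^{-2}(\log n)^B\le d=O(n^{2/(p+2)})$. Within this range, exact recovery by thresholding fails when $d=o(n^{2/(p+2)})$. The term $d^{-1/2}(n/d)^{1/p}$ in the rate is optimal up to a constant.
- Take $\rho=(\log n)^{B/2}d^{-1/2}$ and $\log\log n\ll\log d\le(1-\epsilon)\sqrt{2\log(1/\lambda)\log n}$. Then $\rho=d^{-1/2+o(1)}$, and $\delta\to\infty$ by (4) below. So the constant in Theorem 1(c) is optimal.

### 4.2 Metrics without Balance or an Eigengap

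The constant vector is always an eigenvector, so we read the theorem of [15] as asserting distinct limiting values on the two clusters. Both examples below satisfy its hypotheses and violate that conclusion.

**Without balance.** Use the *LinkAsFilter* metric of [15], which weights each link by the fraction of matching attributes. Take link probabilities $0.18$ within clusters and $0.02$ across them. Give each node five independent $\pm1$ attributes, each equal to $z_i$ with probability $3/4$, and let $\bar x_i$ be their mean. For $z_i=1$, the probability of stepping into the same cluster tends to
$$\frac{9(2+\bar x_i)}{9(2+\bar x_i)+(2-\bar x_i)}.$$
This takes six values between $3/4$ and $27/28$, each on a positive fraction of the cluster.

Suppose a unit eigenvector with eigenvalue $\mu$ were within $o(1)$ in $L^2$ of a piecewise constant $f$ with separated values. Then $\|\mathbf Pf-\mu f\|_2\to0$. This would make the displayed probability asymptotically constant on the cluster, a contradiction. The proof in [15] overlooks that the limit of a row sum can depend on the node's state.

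**Without an eigengap.** Let the $x_i$ be independent uniform signs, and set $W_{ij}=(1+\lambda z_iz_j)(1+\lambda x_ix_j)/4$ for all $i,j$. Then (H1) and (H2) hold. The range of $\mathbf P$ is spanned by $\mathbf 1,z,x,zx$, with limiting eigenvalues $1,\lambda,\lambda,\lambda^2$.

On the pair $z,x$, the form $4n^{-2}f^\top(\mathbf W-\lambda\operatorname{diag}D)g$ has diagonal entries $O_{\mathbb P}(1/n)$. Its off-diagonal entry is $\lambda(1-\lambda^2)n^{-1}\sum_iz_ix_i$, which has exact order $n^{-1/2}$ in probability. First-order perturbation of the double eigenvalue shows that its two eigenvectors approach $(z\pm x)/\sqrt2$. Hence no eigenvector approaches a nonconstant piecewise constant vector.

## 5. DISCUSSION

Most later analyses strengthen the independence assumption of [15]. For fixed kernels on independent samples, von Luxburg, Belkin and Bousquet [18] prove convergence to eigenfunctions of a limiting operator. Our first counterexample reflects the fact that such eigenfunctions can depend on the attributes. For block models, entrywise bounds are due to Abbe, Fan, Wang and Zhong [1], Eldridge, Belkin and Wang [6], Lei [11], Su, Wang and Zhang [17], and Deng, Ling and Strohmer [5]. We do not improve their degree conditions for jointly independent links. Theorem 3 shows that those conditions cannot carry over to row-wise independence, even with a nearly optimal eigengap.

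The closest results that permit arbitrary dependence are deterministic. The $L^2$ case of Theorem 1(a) is a Davis–Kahan argument [4]. Fan, Wang and Zhong [7] need the absolute row sums of the perturbation to be small relative to the signal, which fails for sparse links. The bounds of Cape, Tang and Priebe [2] and Damle and Sun [3] contain a term that, for unweighted graphs in our normalization, has order $d^{-1/2}(n/d)^{1/2}$. Damle and Sun show that this term is needed for general matrices. For random-walk matrices, Theorem 2 replaces the exponent $1/2$ on $n/d$ by $1/p$, and Theorem 3 shows that no smaller exponent is possible.

Several ingredients have earlier sources. Equation (1) is the classical relation between the $L^2$ and $L^p$ spectral radii of a regular tree, which also appears in work on expanders [10, 12]. Our use of symmetrization and convexity follows the way Gouëzel, Mathéus and Maucourant [9] compare entropy with spectral radius. Testing against truncated powers and iterating over exponents goes back to Moser [13]. Our contributions are the weak-norm eigenvector bound at the critical exponent, the construction that preserves row distributions, and the resulting thresholds.

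## 6. CONCLUSIONS AND FUTURE WORK

Under balance and an eigengap, one exponent governs how well row-wise independence controls the leading eigenvectors. It determines the critical norm for convergence and, with enough independence in each row, the worst-case degree needed for uniform convergence. We have not settled strong convergence at $s=p$, or the least order $k$ for which Theorem 1(b) holds. A growing number of clusters and a vanishing $\lambda$ also remain open.

## 7. REFERENCES

[1] E. Abbe, J. Fan, K. Wang, and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 2020.

[2] J. Cape, M. Tang, and C. Priebe. The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics. *Ann. Statist.*, 2019.

[3] A. Damle and Y. Sun. Uniform bounds for invariant subspace perturbations. arXiv:1905.07865.

[4] C. Davis and W. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 1970.

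[5] S. Deng, S. Ling, and T. Strohmer. Strong consistency, graph Laplacians, and the stochastic block model. *JMLR*, 2021.

[6] J. Eldridge, M. Belkin, and Y. Wang. Unperturbed: spectral analysis beyond Davis–Kahan. In *ALT*, 2018.

[7] J. Fan, W. Wang, and Y. Zhong. An $\ell_\infty$ eigenvector perturbation bound and its application. *JMLR*, 2018.

[8] G. Golub and C. Van Loan. *Matrix Computations*. Johns Hopkins University Press, 4th edition, 2013.

[9] S. Gouëzel, F. Mathéus, and F. Maucourant. Sharp lower bounds for the asymptotic entropy of symmetric random walks. arXiv:1209.3378.

[10] A. Kamber. $L^p$-expander graphs. *Israel J. Math.*, 2019.

[11] L. Lei. Unified $\ell_{2\to\infty}$ eigenspace perturbation theory for symmetric random matrices. arXiv:1909.04798.

[12] E. Lubetzky and Y. Peres. Cutoff on all Ramanujan graphs. *Geom. Funct. Anal.*, 2016.

[13] J. Moser. A new proof of De Giorgi's theorem concerning the regularity problem for elliptic differential equations. *Comm. Pure Appl. Math.*, 1960.

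[14] M. Meila and J. Shi. A random walks view of spectral segmentation. In *AISTATS*, 2001.

[15] J. Neville, M. Adler, and D. Jensen. Spectral clustering with links and attributes. Technical report, University of Massachusetts, 2004.

[16] J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE TPAMI*, 2000.

[17] L. Su, W. Wang, and Y. Zhang. Strong consistency of spectral clustering for stochastic block models. arXiv:1710.06191.

[18] U. von Luxburg, M. Belkin, and O. Bousquet. Consistency of spectral clustering. *Ann. Statist.*, 2008.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

# APPENDIX

Positive constants $c,C$ depend only on the fixed parameters and may change from line to line. Put $\sigma=\operatorname{arccosh}(1/\rho)$ and $\kappa=1-2/p$. Then (1) reads
$$\lambda=\frac{\cosh\kappa\sigma}{\cosh\sigma}=e^{-2\sigma/p}\,\frac{1+e^{-2\kappa\sigma}}{1+e^{-2\sigma}}.\tag{2}$$
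The ratio $\cosh\kappa\sigma/\cosh\sigma$ increases in $\kappa$, and decreases from $1$ to $0$ in $\sigma$. So $p$ increases with $\lambda$ and decreases with $\rho$. Equation (2) also gives
$$1/\lambda\le e^{2\sigma/p}\le2/\lambda.\tag{3}$$
If $\rho=d^{-1/2+o(1)}$ and $\lambda$ stays away from $0$ and $1$, the last fraction in (2) tends to one. In that case
$$1/p=(1+o(1))\log(1/\lambda)/\log d.\tag{4}$$

Integrating $\pi(|v|\ge t)\le\min(1,[v]_p^pt^{-p})$ gives
$$\|v\|_s^s\le\frac p{p-s}[v]_p^s\qquad(s<p).\tag{5}$$
Similarly, if $\sum_j|\omega_j|\le m$ and $|\omega_j|\le mL\pi_j$ for all $j$, then
$$\sum_j|\omega_jv_j|\le m\int_0^\infty\min(1,L[v]_p^pt^{-p})\,dt\le2mL^{1/p}[v]_p.\tag{6}$$

## A. PROOF OF THEOREM 1

We use Theorem 2, which is proved independently in Appendix B. The first step converts (H3) into a bound on $\mathbf P^\perp$.

**Lemma 1.** *Suppose $\pi(A_a)\ge\gamma$ for all $a$, the eigenvalues of $\mathbf R$ have modulus at least $\lambda$, and $|\mu_{K+1}|\le\rho$. Put $\varepsilon=\|r\|_2$. There is $C=C(\gamma)$ such that, if $2C\varepsilon<\lambda-\rho$, then $|\mu_K|\ge\lambda-C\varepsilon$ and $\|\mathbf P^\perp\|\le\rho+C\varepsilon$.*

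PROOF. Let $\mathbf R$ act on piecewise constant vectors through their $K$ values. For such a vector $f$, pointwise,
$$|\mathbf Pf-\mathbf Rf|\le\|f\|_\infty\,r\le\gamma^{-1/2}\|f\|_2\,r.\tag{7}$$
Thus $\|(I-\Pi)\mathbf P\Pi\|=O(\varepsilon)$. Moreover, on the range of $\Pi$, the self-adjoint operator $\Pi\mathbf P\Pi$ is within $O(\varepsilon)$ of $\mathbf R$.

By the Bauer–Fike theorem [8], every operator on the segment between these two has its spectrum in the $K$ discs of radius $O(\varepsilon)$ centered at the eigenvalues of $\Pi\mathbf P\Pi$. By continuity, each component of their union contains an eigenvalue of $\mathbf R$. Hence all $K$ centers have modulus at least $\lambda-O(\varepsilon)$.

Finally, $\mathbf P$ is within $O(\varepsilon)$ of $\Pi\mathbf P\Pi\oplus\mathbf P^\perp$. Weyl's inequality for singular values gives both claims. □

Let $\zeta_i=\sum_b|\sum_{j\in A_b}W_{ij}-m_{ib}|$. For even $k$, the conditional $k$th moment of each centered sum is the same as for independent summands. The summands lie in $[0,1]$ and have total variance at most $m_i$. Rosenthal's inequality therefore gives $\mathbb E\zeta_i^k\le Cd^{k/2}$. We also have
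$$|D_i-m_i|\le\zeta_i,\qquad r_i\le\min(2,\ \eta+2\zeta_i/m_i).$$
Since $\sum_i\zeta_i=O_{\mathbb P}(n\sqrt d)$, with high probability every cluster has total degree of order $nd$. In particular, $\pi(A_a)\ge c$.

**Part (a).** We have $D_ir_i\le m_i\eta+4\zeta_i$, so $\|r\|_1=O_{\mathbb P}(\eta+d^{-1/2})$. As $r\le2$, every fixed finite norm of $r$ tends to zero in probability. Choose constants $\rho<\rho'<\lambda'<\lambda$ with $p(\lambda',\rho')>s$. By Lemma 1, Theorem 2 applies with $\lambda',\rho'$ with high probability. Now use (5).

**Part (b).** The moment bound gives $\max_i\zeta_i=O_{\mathbb P}(n^{1/k}\sqrt d)=o_{\mathbb P}(d)$. So with high probability $D_i\asymp d$ and $\pi_i\asymp1/n$ for all $i$, and $M\le Cn/d$. Consequently,
$$\|r\|_k=O_{\mathbb P}(\eta+d^{-1/2}),\qquad\|r\|_\infty=O_{\mathbb P}(\eta+n^{1/k}d^{-1/2}).$$
Apply Theorem 2 with the parameters $\lambda-C\varepsilon$ and $\rho+C\varepsilon$ from Lemma 1. Their exponent $p'$ satisfies $p'+2\le k$ and $1/p'\le1/p+C\varepsilon$. Since $\varepsilon\log(Cn/d)=O_{\mathbb P}(\delta_n)$, we get $M^{1/p'}=O_{\mathbb P}((n/d)^{1/p})$. This proves the rate.

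For the equivalence, note that $d^{-1/2}(n/d)^{1/p}=(n^{2/(p+2)}/d)^{(p+2)/(2p)}$ and $2/k\le2/(p+2)$.

**Part (c).** Bernstein's inequality gives $\max_i\zeta_i=O(\sqrt{d\log n})$ with high probability. Hence $M\le Cn/d$ and $\|r\|_\infty\le d^{-1/2+o(1)}$. By Lemma 1, Theorem 2 applies with parameters $\lambda-o(1)$ and $d^{-1/2+o(1)}$. By (4), the error is at most
$$d^{-1/2+o(1)}\exp\Big((1+o(1))\frac{\log(1/\lambda)\log n}{\log d}\Big)\to0.$$

**Recovery.** The Gram matrix of $\Pi u_1,\dots,\Pi u_K$ tends to the identity. So the $K\times K$ matrix with entries $\sqrt{\pi(A_a)}\,\Pi u_l|_{A_a}$ is asymptotically orthogonal. The $K$ cluster centers in the embedding are therefore at mutual distance at least $\sqrt2-o(1)$, and every node is within $o(1)$ of its center. For $K=2$, the vector $\Pi u_2$ has mean zero and norm $1-o(1)$. Its two values thus have opposite signs and are bounded away from zero. □

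## B. PROOF OF THEOREM 2

Constants here depend only on $\gamma$. By (3), $\sigma\asymp p$. Also $\kappa\ge c$ and $\lambda-\rho=\lambda(1-1/\cosh\kappa\sigma)\ge c$. We need the following scalar inequalities, derived in Section B.1.

**Lemma 2.** *There are $\alpha>0$ and $0\le\beta\le C^p$ with $\alpha+\beta\rho=\lambda$ such that, for all $x\ge0$,*
$$\cosh\kappa x\le\alpha\cosh x+\beta,\qquad\cosh\big(\kappa(x-1/p)_+\big)\le(\alpha-cp^{-2})\cosh x+\beta.$$

**Step 1: a pointwise inequality.** Let $\mathbf Pu=\mu u$, $v=u-\Pi u$ and $w=|v|$. Then
$$\mu v=(I-\Pi)\mathbf Pv+(I-\Pi)\mathbf P\Pi u.$$
By (7), the last term has $L^2$ norm at most $C\|r\|_2$ and is pointwise at most $C(r+\|r\|_2)$ in modulus. Since $|\mu|-\|\mathbf P^\perp\|\ge c$, we get $\|w\|_2\le C\|r\|_2$. Also $|\Pi\mathbf Pv|\le C\|w\|_2$. Therefore
$$\lambda w\le\mathbf Pw+h,\qquad h=C(r+\|r\|_2).\tag{8}$$
For any $g\ge0$, we also have
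$$\langle g,\mathbf Pg\rangle=\langle g,\mathbf P^\perp g\rangle+2\langle g,\mathbf P\Pi g\rangle-\langle\Pi g,\mathbf P\Pi g\rangle\le\rho\|g\|_2^2+\frac2\gamma\|g\|_1^2.\tag{9}$$

**Step 2: truncated powers.** Fix $t>0$. For $a\ge0$, define
$$\phi(a)=a(a\wedge t)^{p-2},\qquad\psi(a)=a(a\wedge t)^{p/2-1},\qquad\chi(a)=\psi(a)^2\,\mathbf 1\{a\ge e^{1/p}t\}.$$
We claim that, for all $a,b\ge0$,
$$\frac{a\phi(b)+b\phi(a)}2+\frac c{p^2}\,\frac{\chi(a)+\chi(b)}2\le\alpha\,\frac{\psi(a)^2+\psi(b)^2}2+\beta\,\psi(a)\psi(b).\tag{10}$$
By symmetry and continuity at zero, we may assume $a\ge b>0$. Set
$$\tau=\Big(\frac p2-1\Big)\log\frac{a\wedge t}{b\wedge t},\qquad x=\log\frac{\psi(a)}{\psi(b)}=\frac\tau\kappa+\log\frac{a\vee t}{b\vee t}.$$
After division by $\psi(a)\psi(b)$, the first term of (10) is $\cosh\tau$ and the right side is $\alpha\cosh x+\beta$. The second term is at most $cp^{-2}\cosh x$.

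If $a<e^{1/p}t$, the second term vanishes and $\tau\le\kappa x$, so the first inequality of Lemma 2 applies. Otherwise, either $b\ge t$ and $\tau=0$, or $b<t$ and $\tau\le\kappa(x-1/p)$. In both cases the second inequality applies. This proves (10).

**Step 3: the weak norm.** Put $g=\psi(w)$, and sum (10) at $(a,b)=(w_i,w_j)$ against the symmetric weights $\pi_iP_{ij}$. Using (9) and $\alpha+\beta\rho=\lambda$, we obtain
$$\langle\phi(w),\mathbf Pw\rangle+cp^{-2}\|\chi(w)\|_1\le\lambda\|g\|_2^2+C^p\|g\|_1^2.$$
By (8),
$$\lambda\|g\|_2^2=\lambda\langle\phi(w),w\rangle\le\langle\phi(w),\mathbf Pw\rangle+\langle\phi(w),h\rangle.$$
The terms containing $\mathbf Pw$ cancel. Since $\phi(w)\le w^{p-1}$ and $g\le w^{p/2}$, this leaves
$$cp^{-2}\,t^p\,\pi(w\ge e^{1/p}t)\le\langle w^{p-1},h\rangle+C^p\|w\|_{p/2}^p.$$
Hölder's inequality and (5) with $s=p-2/(p+1)$ give $\langle w^{p-1},h\rangle\le p^2[w]_p^{p-1}\|h\|_{p+2}$. Taking the supremum over $t$, we conclude that
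$$[w]_p\le Cp^4\|r\|_{p+2}+C\|w\|_{p/2}.\tag{11}$$

If $p\le4$, the last term is at most $C\|r\|_2$. If $p>4$, it is at most $C[w]_{3p/4}$ by (5). For the same $\lambda$, the exponent $3p/4>3$ corresponds to a larger $\rho$, so (11) holds for it too. After $O(\log p)$ iterations we obtain $[w]_p\le p^C\|r\|_{p+2}$.

**Step 4: the uniform norm.** Applying (6) to each row of $\mathbf P$ gives $\|\mathbf Pw\|_\infty\le2M^{1/p}[w]_p$. Substituting this in (8) completes the proof. □

### B.1 Analytic Derivations

To prove Lemma 2, set
$$\alpha=\frac{\kappa\sinh\kappa\sigma}{\sinh\sigma},\qquad\beta=\cosh\kappa\sigma-\alpha\cosh\sigma,\qquad\Phi(x)=\alpha\cosh x+\beta-\cosh\kappa x.$$
Then $\alpha+\beta\rho=\lambda$ and $1\ge\alpha\ge\kappa\lambda\tanh\kappa\sigma\ge c$.

The ratio $\sinh\kappa x/\sinh x$ decreases in $x$, because $y\coth y$ increases in $y$. So $\Phi$ attains its minimum on $[0,\infty)$ at $\sigma$, where it vanishes. This is the first inequality. Evaluating it at zero gives $\beta\ge0$. By (3), $\beta\le e^\sigma\le C^p$.

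For $x\ge1/p$, the second inequality follows from the first, since $\cosh(x-1/p)\le\cosh x/\cosh(1/p)$. For $x<1/p$, it suffices to show that $\Phi(0)\ge c/p$. We have
$$\Phi(0)=\sinh(\kappa\sigma)\,\big[\tanh(\kappa\sigma/2)-\kappa\tanh(\sigma/2)\big].$$
The first factor is at least $c$. The bracket increases in $\sigma$, so we may replace $\sigma$ in it by a constant lower bound. It is then a fixed strictly concave function of $\kappa$ that vanishes at $0$ and $1$. Hence it is at least $c\min(\kappa,1-\kappa)\ge c/p$. □

## C. PROOF OF THEOREM 3

We sort the nodes of a block model by the bias in their links. We then rewire the graph so that this bias is amplified through a sequence of layers. Constants depend only on $\lambda$ and $\rho_0$, and $B$ is chosen last.

### C.1 Layers

Put
$$q=e^{2\sigma},\qquad q_+=\frac q{1+q},\qquad q_-=\frac1{1+q},\qquad\xi=q^{1/p}.$$
Then $4q_+q_-=\rho^2$ and $q^\kappa\ge1+c$. By (3), $1<\xi\le2/\lambda$.

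Let $\nu_t=nq^t/(1+q+\dots+q^T)$ for $0\le t\le T$, where $T$ is the largest integer for which $\nu_0\ge2d$. Since $d=o(\rho^2n)$, we have $1\le T=O(\log n)$. Also $\nu_0\le4dq$ and $\nu_T\ge n(1-1/q)$. It follows that
$$\xi^T\asymp(n/d)^{1/p},\qquad(n/\nu_t)^{1/p}\asymp\xi^{T-t}.\tag{12}$$

Let $\mathbf Q$ be the chain on $\{0,\dots,T\}$ that steps up with probability $q_+$ and down with probability $q_-$. It stays in place when a step would leave the range. This chain is reversible with respect to $\nu$.

For a vector $y$, put $\Delta_t=y_t-y_{t+1}$ for $0\le t<T$, and $\Delta_{-1}=\Delta_T=0$. Then
$$y_t-(\mathbf Qy)_t=q_+\Delta_t-q_-\Delta_{t-1},\qquad(\mathbf Qy)_t-(\mathbf Qy)_{t+1}=q_+\Delta_{t+1}+q_-\Delta_{t-1}.\tag{13}$$
The second identity shows that $\mathbf Q$ acts on differences as a tridiagonal Toeplitz matrix. Its eigenvalues are therefore $1$ and $\rho\cos(j\pi/(T+1))$ for $1\le j\le T$.

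Draw $G$ from the block model. Let $D_i^b$ count the neighbors of $i$ in cluster $b=\pm1$, and put
$$e_i=\frac{D_i^+-D_i^-}{D_i^++D_i^-}.$$
With high probability, $D_i^b=d(1+\lambda z_ib)/2+O(\sqrt{d\log n})$ for all $i$ and $b$.

The binomial central limit theorem gives $\sqrt d\,(e_i-\lambda z_i)\Rightarrow\mathcal N(0,1-\lambda^2)$. Two rows share only one potential edge, which changes these variables by $O_{\mathbb P}(d^{-1/2})$. Any two of the variables are thus asymptotically independent. By Chebyshev's inequality, their empirical distribution in each cluster has the same normal limit. Hence, for a small constant $c_1$ and with high probability, no interval of length $c_1d^{-1/2}$ contains more than a fraction $(1-1/q)/3$ of the values $e_i$ in either cluster.

Choose integers $n_t$ with $|n_t-\nu_t/2|\le1$ and $\sum_tn_t=n/2$. Sort each cluster by decreasing $e_i$, and cut it into consecutive *cells* of sizes $n_0,\dots,n_T$. Layer $L_t$ is the union of the two cells with index $t$. Let $\bar e_t$ be the unweighted average of $e$ on $L_t$. At least half of each last cell lies $c_1d^{-1/2}$ or more below that cell's maximum. Therefore
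$$\bar e_0\ge\dots\ge\bar e_T,\qquad\bar e_{T-1}-\bar e_T\ge c\,d^{-1/2}.\tag{14}$$

### C.2 Rewiring

Let $\theta=C_0\sqrt{(\log n)/d}$ for a large constant $C_0$. Define the symmetric matrix
$$\bar P_{ij}=(1+\lambda z_iz_j)\,Q_{tt'}/\nu_{t'}\qquad(i\in L_t,\ j\in L_{t'}).$$
Given $G$, draw a simple graph $G'$ with independent edge probabilities $(1-\theta)d\bar P_{ij}$. These are at most one because $\nu_0\ge2d$. By the scalar and matrix Bernstein inequalities [19], the following hold with high probability.

1. Every node $i$ has $(1-\theta)d(1+\lambda z_ib)/2+O(\sqrt{d\log n})$ neighbors in cluster $b$, with an implied constant independent of $C_0$.
2. Every $j\in L_{t'}$ has $(1+O(\theta/\rho))\,d(1+\lambda z_jb)Q_{t't}/2$ neighbors in cell $(t,b)$. Here we use that every nonzero entry of $\mathbf Q$ is at least $\rho^2/4$.
3. The adjacency matrix of $G'$ is within $O(\theta d)$ of $d\bar{\mathbf P}$ in spectral norm.

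For large $C_0$, item 1 shows that each node's number of neighbors in cluster $b$ falls short of $D_i^b$ by an amount between $c\theta d$ and $C\theta d$. We fill these deficits exactly, treating separately the edges inside each cluster and the edges across.

In each of these three problems, let $F$ have the most edges among simple graphs that are edge-disjoint from $G'$ and exceed no deficit. Suppose some deficit is unmet. The degree-sum identities for $G$, $G'$ and $F$ then give two unsaturated nodes $i,j$, on opposite sides in the bipartite problem. Within a cluster, we allow $i=j$ if that node lacks at least two edges, and "side" means the whole cluster.

By maximality, every unsaturated node on $j$'s side, other than $i$, is adjacent to $i$ in $G'\cup F$. There are $O(d)$ such nodes, so $F$ has at least $c\theta dn$ edges. Only $O(\theta d^2)$ of these edges meet the closed neighborhoods of $i$ and $j$ in $G'\cup F$. Since $d=o(n)$, some edge $xy$ of $F$ avoids both neighborhoods, with $x$ on $j$'s side. Replacing $xy$ by $ix$ and $jy$ enlarges $F$, a contradiction.

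Let $\mathbf W$ be the adjacency matrix of $G'$ with all deficits filled. If any of the preceding high-probability events fails, use $G$ instead. In either case, every node has exactly the counts $D_i^\pm$ that it had in $G$.

Finally, relabel each cluster by an independent uniform permutation. The pair of counts in row $i$ has its block model distribution. Given those counts, the neighbor sets are uniform, by invariance under the permutations that fix $i$. Thus every row has exactly its block model distribution. Relabeling does not affect (a)–(c), so we analyze the graph before this step.

### C.3 The Spectrum

We have $D_i=d(1+O(\theta))$ and $\|\mathbf W-d\bar{\mathbf P}\|=O(\theta d)$. With $\mathbf R$ given by $R_{bb'}=(1+\lambda bb')/2$, we also have $\|r\|_\infty=O(\theta)$.

Each layer has equally many nodes from the two clusters. Up to rounding errors $O(1/d)$, the eigenvalues of $\bar{\mathbf P}$ are therefore those of $\mathbf Q$, those of $\lambda\mathbf Q$, and zeros. Weyl's inequality gives
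$$\mu_2=\lambda+O(\theta),\qquad|\mu_3|\le\rho-c\rho/(\log n)^2+O(\theta).$$
For $B>5$ this proves (a), and Lemma 1 gives $\|\mathbf P^\perp\|\le\rho$.

Write $u_2=az+a_0+v$, where $v=u_2-\Pi u_2$. Apply Theorem 2 with $\lambda-C\theta$ and $\rho$. By (1), their exponent $p'$ satisfies $0\le1/p'-1/p=O(\theta)$. Every nonempty set has measure at least $c/n$, and $p=O(\log n)$. Hence
$$N:=[v]_p\le(Cn)^{O(\theta)}[v]_{p'}\le(\log n)^{C_1}d^{-1/2},$$
where $C_1$ does not depend on $B$.

Put $\Gamma=\theta N/\rho$ and take $B=2C_1+6$. Then $N=o(1)$, $T\theta=o(1)$ and $T\Gamma=o(d^{-1/2})$. By (5), $\|v\|_2\to0$. After a choice of sign, we thus have $a\to1$ and $a_0\to0$.

### C.4 Amplification

The unweighted average of $\mathbf Pv$ over cell $(t,b)$ is $\sum_j\omega_jv_j$, where $\omega_j$ is the average of $P_{ij}$ over the nodes $i$ of that cell. Compare $\omega$ with
$$\omega_j^*=(1+\lambda bz_j)\,Q_{tt'}/(2n_{t'})\qquad(j\in L_{t'}).$$
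These weights sum to one and are $O(1/n_t)$. By item 2 and reversibility, the edges of $G'$ contribute $(1+O(\theta/\rho))\omega_j^*$ to $\omega_j$. The added edges contribute $O(\theta/n_t)$ to each $\omega_j$, and $O(\theta)$ in total. By (6) and (12),
$$\sum_j(\omega_j-\omega_j^*)v_j=O(\Gamma\xi^{T-t}).$$

Let $y_t$ and $y_t'$ be the unweighted averages of $v$ and $zv$ on $L_t$. By (6), both are $O(N\xi^{T-t})$. By the comparison above, the averages of $\mathbf Pv$ and $z\,\mathbf Pv$ on $L_t$ are, respectively,
$$(\mathbf Qy)_t+O(\Gamma\xi^{T-t})\qquad\text{and}\qquad\lambda(\mathbf Qy')_t+O(\Gamma\xi^{T-t}).\tag{15}$$

Rewiring preserved the counts $D_i^\pm$, so $\mathbf Pz=e$ exactly. Averaging $\mu_2u_2=\mathbf Pu_2$ over $L_t$ gives
$$\lambda y_t-(\mathbf Qy)_t=a\bar e_t+(1-\mu_2)a_0+O(\Gamma\xi^{T-t}).$$
Take differences and use (13). For $0\le t<T$,
$$\lambda\Delta_t-q_+\Delta_{t+1}-q_-\Delta_{t-1}=a(\bar e_t-\bar e_{t+1})+O(\Gamma\xi^{T-t}).\tag{16}$$

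Define $\varphi_t=\xi^t(1-q^{-\kappa(T-t)})$ for $-1\le t\le T$. By (2), both $q^{1/p}$ and $q^{1-1/p}$ solve $\lambda=q_+/x+q_-x$. Hence $\lambda\varphi_t=q_+\varphi_{t-1}+q_-\varphi_{t+1}$ for $0\le t<T$. Moreover,
$$\varphi_T=0,\qquad0\le\varphi_t\le\xi^t,\qquad\varphi_{T-1}\ge c\xi^T.$$

Multiply (16) by $\varphi_t$ and sum over $0\le t<T$. The left side reduces to $q_+\varphi_{-1}\Delta_0$, where $0<q_+\varphi_{-1}<1$. By (14), the right side is at least $\xi^T(cd^{-1/2}-O(T\Gamma))$. By (12), we conclude that
$$\Delta_0\ge c\,\delta.\tag{17}$$

A piecewise constant $f$ has the same unweighted average on every layer. So the averages of $u_2-f$ on $L_0$ and $L_1$ differ by $\Delta_0$. Both layers have at least $d$ nodes, and $\pi_i\asymp1/n$. This proves (b).

For (c), multiply the eigenvector equation by $z$ and average over $L_t$. Since $z_ie_i=\lambda+O(\theta)$, (15) gives
$$y_t'-(\mathbf Qy')_t=O(\theta+\Gamma\xi^T).$$
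We have $q_-/q_+\le1-c$, so induction on the first identity in (13) gives $y_t'-y_{t+1}'=O(\theta+\Gamma\xi^T)$. Also $y_T'=O(N)$. Therefore $\max_t|y_t'|=o(1)+o(\delta)$.

Suppose now that $\delta\to\infty$ and that a threshold $\tau$ separates the clusters. Since $\|u_2-z\|_2\to0$, we must have $z_i(u_2(i)-\tau)\ge0$ for all $i$. The average of $|u_2-\tau|$ on $L_t$ then equals $a+y_t'=o(\delta)$. Taking $t=0$ and $t=1$ gives $\Delta_0=o(\delta)$, contradicting (17). □
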